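# A Staircase Minimax Rate for the Fisher Information of a Smoothed Density in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the Fisher information of $P*N(0,tI_d)$ from $n$ independent draws from $P$, where the density of $P$ with respect to the uniform law on $[-1,1]^d$ lies between two positive constants. For $d=1$ and smooth densities, Kotekal (2025) showed that plug-in estimators are optimal, and that the rate is parametric at fixed $t$. We determine what replaces this rate when the dimension grows.

Fix $t>0$ and an integer $k\ge3$, and let $d\to\infty$ with $d^{(k-1)/2}\ll n\ll d^{k/2}$. The minimax absolute error is then of order $\frac{1+kt}{t(1+t)}\rho_t^{2k}$, where $\rho_t<1$ is the maximal correlation of the scalar channel with uniform input. The constants are free of $k$ and $t$, and bounds on finitely many partial derivatives do not change the rate. For entropy and mutual information the rate is $\rho_t^{2k}$. Thus any fixed accuracy is reached with polynomially many samples, but the parametric rate cannot hold with a polynomial prefactor. At small fixed accuracy, estimating the score takes roughly the square of this sample size.

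## 1. Introduction

Gaussian smoothing was proposed by Goldfeld et al. (2020) as a remedy for the curse of dimensionality. Let $\varphi_t$ be the density of $N(0,tI_d)$, and let $p_t=P*\varphi_t$. Given i.i.d. data $\mu_1,\dots,\mu_n\sim P$, consider estimation of
$$
\mathcal I_t=\int_{\mathbb R^d}\frac{|\nabla p_t|^2}{p_t}. \tag{1}
$$
Kotekal (2025) treats $d=1$, for densities on $[-1,1]$ that are $\alpha$-Hölder with $\alpha\ge1$ and bounded above and below. He shows that plug-in estimators attain the rate
$$
\frac1{\sqrt n\,t^2}\wedge\frac1{\sqrt n\,t^{3/4}}\wedge\frac{n^{-\alpha/(2\alpha+1)}}{\sqrt t},
$$
and proves a matching lower bound for small and for large $t$. He deduces the rate $n^{-1/2}$ for entropy and mutual information.

Since the motivation for smoothing comes from high dimension, we ask how much of this survives there. We keep the two-sided bound on the density and let $n$ grow polynomially in $d$. The minimax risk then follows a staircase, with one step at each half-integer power of $d$. We find the height of each step above $n\asymp d$, including its dependence on $t$.

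### 1.1. Related work

For arbitrary distributions on the cube, Goldfeld et al. (2020) bound the risk of the smoothed entropy plug-in by $e^{O(d)}/\sqrt n$, and show that every estimator needs exponentially many samples. They remark that smoothness or a lower bound on the density would not remove this cost. Theorem 4.1 shows that a two-sided bound does remove it at each fixed accuracy. Dou et al. (2024) obtain sharp rates for the score in the one-dimensional class.

Staircases indexed by polynomial degree are known in high-dimensional regression (Ghorbani et al., 2021; Biau, 2026). It is also known that a quadratic functional can be estimated from the square root of the sample size needed for learning; see, for example, Kong & Valiant (2018). The difficulty here is that (1) is not quadratic.

Our estimator follows the second-order scheme of Bickel & Ritov (1988), Birgé & Massart (1995) and Laurent (1997). Its pilot is a minimum distance estimator in the spirit of Yatracos (1985). The lower bound uses the second moment method (Ingster & Suslina, 2003).

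To control the Taylor remainder, we decompose polynomials in many independent variables into asymptotically Gaussian pieces. This idea is due to Kane (2012), De & Servedio (2014) and Herry et al. (2024), and is related to the central limit theorems of de Jong (1990) and Nualart & Peccati (2005). We prove the version we need in Appendix C. The new step is to derive from it sharp $L^p$ bounds for the pilot and a cancellation in the cubic term.

### 1.2. Main contribution

Let $\nu$ be the uniform probability measure on $[-1,1]^d$. Throughout, $f=dP/d\nu$. Fix $0<a<1<b$, an integer $\alpha\ge1$ and $L>0$, and define
$$
\begin{aligned}
\mathcal F&=\Big\{f:\ a\le f\le b,\ \int f\,d\nu=1\Big\},\\
\mathcal F_\alpha&=\{f\in\mathcal F:\ \text{all partial derivatives of orders }1,\dots,\alpha\text{ are bounded by }L\}.
\end{aligned} \tag{2}
$$
Our upper bounds hold on $\mathcal F$, and our lower bounds hold on $\mathcal F_\alpha$.

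The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $a,b$ (and on $p$, in $L^p$ bounds). The symbols $O(\cdot)$ and $o(\cdot)$ refer to $d\to\infty$ and may depend on all fixed parameters. We write $x\ll y$ for $x/y\to0$.

Let $\rho_t$ be the maximal correlation between a uniform variable on $[-1,1]$ and its sum with independent $N(0,t)$ noise. Then
$$
\frac1{1+3t}\le\rho_t^2\le\frac1{1+\pi^2t/4}. \tag{3}
$$
The left side is the squared ordinary correlation. The right side follows from Theorem 1.1 of Klartag & Ordentlich (2024), since the uniform law has Poincaré constant $4/\pi^2$. Put
$$
r_k(t)=\frac{1+kt}{t(1+t)}\,\rho_t^{2k}. \tag{4}
$$

Our main result is the following. Fix $t>0$ and an integer $k\ge3$. If $d^{(k-1)/2}\ll n\ll d^{k/2}$, then for all sufficiently large $d$,
$$
\boxed{\ \inf_{\widehat{\mathcal I}_t}\sup_{f\in\mathcal F_\alpha}E|\widehat{\mathcal I}_t-\mathcal I_t|\ \asymp\ \inf_{\widehat{\mathcal I}_t}\sup_{f\in\mathcal F}E|\widehat{\mathcal I}_t-\mathcal I_t|\ \asymp\ r_k(t).\ } \tag{5}
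$$

*Remark 1.1.* Let $n^*(\varepsilon,d)$ be the smallest sample size with minimax risk at most $\varepsilon$, at a fixed $t$. By (5), the lower and upper limits of $\log n^*(\varepsilon,d)/\log d$ as $d\to\infty$ are both asymptotic to
$$
\frac{\log(1/\varepsilon)}{4\log(1/\rho_t)}\qquad\text{as }\varepsilon\to0.
$$
In particular, no risk bound $O(d^An^{-\beta})$ with fixed $A,\beta>0$ is possible, whatever the smoothness and the noise level. The exponent is the same for entropy, and twice as large for the score (Section 4).

*Remark 1.2.* Plugging the empirical measure into (1) fails throughout this range. Brown's identity gives $\mathcal I_t=d/t-\mathrm{mmse}/t^2$. By the I-MMSE identity (Guo et al., 2005), a prior with $n$ atoms has $\mathrm{mmse}\le2t\log n$. The MMSE of $\nu$ is proportional to $d$, so the error at $f=1$ grows linearly in $d$.

*Remark 1.3.* The result is asymptotic in $d$, and we do not quantify how large $d$ must be. We do not treat $n=O(d)$, and we make no claim of computational efficiency. At a transition $n\asymp d^{k/2}$, our bounds place the risk between multiples of $r_{k+1}(t)$ and $r_k(t)$, whose ratio is at most $1+3t$.

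## 2. Minimax upper bound

**Theorem 2.1.** *Fix $t>0$ and an integer $k\ge3$. If $n\gg d^{(k-1)/2}$, then the estimator constructed below satisfies*
$$
\limsup_{d\to\infty}\ \sup_{f\in\mathcal F}E|\widehat{\mathcal I}_t-\mathcal I_t|\le C\,r_k(t).
$$

### 2.1. Removing a linear term

We work with a known reference model. Let $X\sim\nu$, let $Y_\tau$ be $X$ plus an independent Brownian motion at time $\tau$, and let $\xi$ be an independent uniform element of $\{\pm1\}^d$. Norms $\|\cdot\|_p$ and adjoints refer to this model, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\nu)$. Set
$$
\delta=\frac{t(1+t)}{2(1+kt)},\qquad s=t-\delta,\qquad m=\Big\lfloor\frac{k-1}2\Big\rfloor,\qquad\theta=\rho_s^{m+1}. \tag{6}
$$
Note that $s\ge t/2$. Define the operators
$$
T_\tau g=E[g(X)\mid Y_\tau],\qquad Dg=\sqrt\delta\ \xi\cdot\nabla(T_tg)(Y_t).
$$
By Lemma A.1, $T_s$, $T_t$ and $D$ are contractions in $L^2$.

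Let $q_t=\nu*\varphi_t$, so that $p_t=q_t\,T_tf$. Expanding (1) and integrating by parts gives
$$
\mathcal I_t=\langle\ell,f\rangle+\delta^{-1}\Phi(f),\qquad\Phi(f)=E\,\Upsilon(T_tf,Df),\qquad\Upsilon(u,v)=\frac{v^2}u, \tag{7}
$$
where $\ell=T_t^*(|\nabla q_t|^2/q_t^2-2\Delta q_t/q_t)$.

Since $q_t$ is a product density, $\ell(x)=\sum_i\ell_1(x_i)$ for a bounded function $\ell_1$ depending only on $t$. Its variance under $f$ is at most $b\operatorname{Var}_\nu(\ell)=O(d)$. The sample mean of $\ell$ therefore has error $o(1)$, and it remains to estimate $\Phi(f)$. We split the sample into two halves.

### 2.2. The pilot estimator

The vectors $\omega_i=(X_i,Y_{s,i},Y_{t,i},\xi_i)$, $i\le d$, are i.i.d. Fix an orthonormal basis of the centered square-integrable functions of $\omega_1$, and let $V_r$ be the span of its first $r$ elements. Let $\mathcal P_r$ be the span of the products $\prod_{i\in S}v_i(\omega_i)$ with $0\le|S|\le m$ and $v_i\in V_r$.

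The $L^2$ ball of radius $r$ in $\mathcal P_r$ has a $1/r$-net $\mathcal N$ with
$$
\log|\mathcal N|\le(1+rd)^m\log(3r^2).
$$
Since $n\gg d^m$, we can let $r=r(d)\to\infty$ so slowly that $\log|\mathcal N|=o(n)$.

Consider the test functions $\Lambda^*\cos B$, for $\Lambda\in\{T_s,T_t,D\}$ and $B\in\mathcal N$. Each has variance at most $b$ under $f$. With probability $1-\beta$, the median-of-means estimator finds its mean to within $C\sqrt{\log(1/\beta)/n}$ (Lugosi & Mendelson, 2019). By a union bound, there is a deterministic $\eta_d\to0$ such that the first half of the sample gives all these means to within $\eta_d$, with probability at least $1-\eta_d$.

Choose $\hat f\in\mathcal F$ to minimize, up to $\eta_d$, the largest discrepancy between its means and these estimates. We take $\hat f$ in a fixed countable $L^2$-dense subset of $\mathcal F$, which ensures measurability below. With probability at least $1-\eta_d$,
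$$
\max_{\Lambda,\ B\in\mathcal N}\big|E[\Lambda(f-\hat f)\cos B]\big|\le3\eta_d. \tag{8}
$$
The expectation in (8) is over the reference model, with $\hat f$ held fixed.

### 2.3. The second-order correction

Write $g=f-\hat f$, $z(g)=(T_tg,Dg)$ and $\hat z=z(\hat f)$. Define the remainder $\Gamma$ by
$$
\Phi(f)=\Phi(\hat f)+\langle w,g\rangle+Q(g)+\Gamma(f,\hat f), \tag{9}
$$
where
$$
w=T_t^*\partial_u\Upsilon(\hat z)+D^*\partial_v\Upsilon(\hat z),\qquad Q(g)=\tfrac12E\,\nabla^2\Upsilon(\hat z)[z(g),z(g)].
$$
Lemma A.1 gives $\|w\|_2\lesssim1$ and $E[(D\hat f)^2\mid Y_t]\le b^2$. Hence, with $C_0=4b^2/a^3$, every $g\in L^2(\nu)$ satisfies
$$
0\le Q(g)=E\,\frac{(Dg-T_tg\cdot D\hat f/T_t\hat f)^2}{T_t\hat f}\le C_0\|T_sg\|_2^2. \tag{10}
$$

Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $Q$ that exceed $C_0\rho_s^{2k}$, with orthonormal eigenfunctions $\phi_l$. Put $\bar\phi_l=\phi_l-\langle\phi_l,\hat f\rangle$. Using the $n'$ observations of the second half, define
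$$
\widehat\Phi=\Phi(\hat f)+\frac1{n'}\sum_iw(\mu_i)-\langle w,\hat f\rangle+\frac1{n'(n'-1)}\sum_{i\ne i'}\sum_{l\le N}\lambda_l\bar\phi_l(\mu_i)\bar\phi_l(\mu_{i'}). \tag{11}
$$
The estimator in Theorem 2.1 is $\widehat{\mathcal I}_t=\frac1n\sum_{i\le n}\ell(\mu_i)+\delta^{-1}\widehat\Phi$.

## 3. Minimax lower bound

**Theorem 3.1.** *Fix $t>0$, $\alpha$, $L$ and an integer $k\ge3$. If $n\ll d^{k/2}$, then*
$$
\liminf_{d\to\infty}\ \inf_{\widehat{\mathcal I}_t}\sup_{f\in\mathcal F_\alpha}E|\widehat{\mathcal I}_t-\mathcal I_t|\ge c\,r_k(t).
$$

We compare $f=1$ with a random density built from a polynomial of degree $j\ge2$. The variables of this polynomial are smooth summaries of blocks of coordinates.

Choose a polynomial $e$ on $[-1,1]$ that is centered, has unit variance, and satisfies $\|T_te\|_2^{2j}>\rho_t^{2j}/2$. Let $S_M=M^{-1/2}\sum_{i\le M}e(x_i)$, and let $\zeta$ be $R\sin(S_M/R)$ standardized to mean zero and variance one.

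We have $\|T_tS_M\|_2=\|T_te\|_2$. Also $|R\sin(S_M/R)-S_M|\le|S_M|^3/(6R^2)$, and the moments of $S_M$ are bounded uniformly in $M$. So we may fix $R\ge1$ such that, for every $M$,
$$
|\zeta|\le2R,\qquad\|T_t\zeta\|_2^{2j}\ge\rho_t^{2j}/2.
$$
The block size $M$ is a large constant, fixed in Lemma B.1.

Let $\zeta_1,\dots,\zeta_{d'}$ be the copies of $\zeta$ on $d'=\lfloor d/M\rfloor$ disjoint blocks. The products $\chi_S=\prod_{l\in S}\zeta_l$ with $|S|=j$ are orthonormal, and there are $K=\binom{d'}j$ of them. For $\gamma\sim N(0,I_K)$, define
$$
G_\gamma=\frac1{\sqrt K}\sum_{|S|=j}\gamma_S\chi_S,\qquad g_\gamma=\sin G_\gamma-\int\sin G_\gamma\,d\nu,\qquad f_\gamma=1+\epsilon g_\gamma, \tag{12}
$$
where $\epsilon=\frac12\min(1-a,b-1)$. Every $f_\gamma$ belongs to $\mathcal F$.

For Theorem 3.1 we take $j=k+\lfloor1/t\rfloor$. The extra degree is needed for the sharp dependence on small $t$.

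## 4. Estimation of mutual information, entropy and the score

The mutual information between $\mu\sim P$ and its noisy version is $h(p_t)-\frac d2\log(2\pi et)$, where $h$ is differential entropy. The two therefore have the same minimax risk.

**Theorem 4.1.** *Fix $t>0$ and an integer $k\ge3$. If $d^{(k-1)/2}\ll n\ll d^{k/2}$, then for all sufficiently large $d$,*
$$
\inf_{\hat h}\sup_fE|\hat h-h(p_t)|\asymp\rho_t^{2k}.
$$
*The supremum may be taken over either $\mathcal F$ or $\mathcal F_\alpha$.*

The score has a staircase with the same heights as (5), but its steps occur only at integer powers of $d$.

**Theorem 4.2.** *Fix $t>0$ and an integer $l\ge2$. For all sufficiently large $d$, the minimax risk*
$$
\inf_{\hat\psi}\sup_fE\int|\hat\psi-\nabla\log p_t|^2\,p_t
$$
*is $\lesssim r_l(t)$ over $\mathcal F$ if $n\gg d^{l-1}$, and $\gtrsim r_l(t)$ over $\mathcal F_\alpha$ if $n\ll d^l$.*

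This limits a natural class of estimators of $\mathcal I_t$. Compute from part of the sample a $C^1$ vector field $\hat\psi$ which, with its derivatives, has polynomial growth. Call $\widetilde{\mathcal I}_t$ a *first-order estimator* if, given that part of the sample, it is unbiased for
$$
-\int\big(|\hat\psi|^2+2\operatorname{div}\hat\psi\big)\,p_t.
$$
Held-out score matching (Hyvärinen, 2005) is of this kind. So is a plug-in estimator with a held-out linear correction: for $\hat\psi=\nabla\log\hat p$, the display is the first-order Taylor expansion of (1) at $\hat p$.

**Corollary 4.3.** *Under the assumptions of Theorem 3.1, every first-order estimator satisfies*
$$
\liminf_{d\to\infty}\sup_{f\in\mathcal F_\alpha}E|\widetilde{\mathcal I}_t-\mathcal I_t|\ge c\,r_{\lceil k/2\rceil}(t).
$$

*Proof.* Integration by parts shows that the conditional bias is $-\int|\hat\psi-\nabla\log p_t|^2p_t$. Apply Jensen's inequality and Theorem 4.2. ∎

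The ratio $r_{\lceil k/2\rceil}(t)/r_k(t)$ grows exponentially in $k$. Hence no first-order estimator attains (5) with a constant free of $k$.

## 5. Proof ideas

### 5.1. Upper bound: bounding the Taylor remainder

The pilot can only learn features of degree at most $m$, so its smoothed error is of order $\theta$. The target accuracy is about $\theta^4$. An $L^2$ bound on the error gives only $|\Gamma|\lesssim\theta^2$, and $L^p$ bounds of order $\theta$ give only $\theta^3$. We need both the $L^p$ bounds and a cancellation.

**Proposition 5.1.** *Uniformly over $f,\hat f\in\mathcal F$ satisfying (8), and for each fixed $2\le p<\infty$,*
$$
\|T_s(f-\hat f)\|_p\lesssim\theta+o(1),\qquad|\Gamma(f,\hat f)|\lesssim\theta^4+o(1).
$$
*The same holds when $\Upsilon(u,v)$ is replaced by $u\log u$.*

As $d\to\infty$, a smoothed function becomes a function of features of degree at most $m$ and of independent Gaussian features of higher degree. Condition (8) says that the error has mean zero given the former. The channel contracts the latter by a factor $\theta$, so Gaussian hypercontractivity gives the first bound.

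Up to order $\theta^2$, the error is moreover linear in the Gaussian features. Changing their sign then reverses the cubic term of the expansion, up to order $\theta^4$. This gives the second bound. The proof is in Appendix C.

### 5.2. Lower bound: bounding the functional separation

The sine in (12) keeps the density bounded while retaining a constant fraction of the degree-$j$ signal.

**Proposition 5.2.** *For fixed $j\ge2$ and $M$,*
$$
\liminf_{d\to\infty}E_\gamma\|T_tg_\gamma\|_2^2\ge\frac{\rho_t^{2j}}{6},\qquad
\liminf_{d\to\infty}E_\gamma\|\nabla T_tg_\gamma\|_2^2\ge\frac{j\rho_t^{2j}}{6(1+t)}.
$$

The signal is spread over $K$ random directions, so the data cannot detect it when $n\ll\sqrt K$.

---

# Appendices

## A. Proofs: upper bound

We use the Hoeffding decomposition $g=\sum_{S\subseteq[d]}g_S$, in which $g_S$ depends only on the coordinates in $S$ and is centered in each. The operator $T_s$ is a tensor power of its one-dimensional version. It preserves this orthogonal decomposition, and $\|T_sg_S\|_2\le\rho_s^{|S|}\|g_S\|_2$. The one-dimensional operator is Hilbert–Schmidt, because $q_s(y)\ge\varphi_s(|y|+1)$.

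**Lemma A.1.** *We have $\rho_s^{2k}\le e^{10}\rho_t^{2k}$. Also*
$$
\delta|\nabla T_tg|^2\le E[(T_sg)^2\mid Y_t].
$$
*Consequently $\|Dg\|_2\le\|T_sg\|_2$, and $\|T_tg\|_p+\|Dg\|_p\lesssim\|T_sg\|_p$ for $2\le p<\infty$.*

*Proof.* For a log-concave input, the logarithm of the maximal correlation is convex in the noise variance (Klartag & Ordentlich, 2024, Theorem 1.2). Comparing slopes on $[s/2,s]$ and $[s,t]$, and using (3),
$$
\frac1\delta\log\frac{\rho_s^2}{\rho_t^2}\le\frac2s\log\frac{1+3s}{1+s/2}\le\frac{10}{2+s}\le\frac{20}{1+t}.
$$
The first claim follows because $\delta/(1+t)\le1/(2k)$.

Differentiation gives $\nabla T_tg=\delta^{-1}\operatorname{Cov}(T_sg,Y_s\mid Y_t)$. Given $Y_t=y$, the density of $Y_s$ is proportional to $q_s(x)e^{-|x-y|^2/(2\delta)}$, and $q_s$ is log-concave. By the Brascamp–Lieb inequality, its covariance is at most $\delta I_d$. Cauchy–Schwarz gives the pointwise bound. The rest follows from the inequalities of Jensen and Khintchine. ∎

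*Proof of Theorem 2.1.* The eigenvalues of $T_s^*T_s$ are products of $d$ one-dimensional eigenvalues. The latter are $1,\rho_s^2,\dots$ in decreasing order, and tend to zero. A product exceeding $\rho_s^{2k}$ has at most $k-1$ factors different from $1$, each taken from a fixed finite list. There are $O(d^{k-1})$ such products. By (10) and the min–max principle, $N=O(d^{k-1})$ and $\lambda_l\le C_0$.

Condition on $\hat f$. The double sum in (11) has mean $\sum_{l\le N}\lambda_l\langle\phi_l,g\rangle^2$, which differs from $Q(g)$ by at most $C_0b^2\rho_s^{2k}$. Split this U-statistic into its linear and degenerate parts. Since $f\le b$, its variance is at most
$$
\frac{4b}{n'}\sum_l\lambda_l^2\langle\phi_l,g\rangle^2+\frac{2b^2}{n'(n'-1)}\sum_l\lambda_l^2=O\Big(\frac1n+\frac{d^{k-1}}{n^2}\Big)=o(1).
$$
The sample mean of $w$ has variance $O(1/n)$.

The remainder $\Gamma$ is always $O(1)$, by (9), (10) and Lemma A.1. Since (8) holds with probability $1-o(1)$, Proposition 5.1 gives $E|\Gamma|\lesssim\theta^4+o(1)$. Finally, $4(m+1)\ge2k$, so $\theta^4\le\rho_s^{2k}$. By Lemma A.1,
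$$
\sup_{f\in\mathcal F}E|\widehat\Phi-\Phi(f)|\lesssim\rho_t^{2k}+o(1). \tag{13}
$$
The theorem follows from (7) and the identity $\delta^{-1}\rho_t^{2k}=2r_k(t)$. ∎

*Proof of the upper bound in Theorem 4.1.* With $\Upsilon(u,v)=u\log u$,
$$
-h(p_t)=\langle T_t^*\log q_t,f\rangle+E\,\Upsilon(T_tf,Df). \tag{14}
$$
The function $T_t^*\log q_t$ is again a sum of $d$ copies of a bounded univariate function. The quadratic form is now $Q(g)=\frac12E[(T_tg)^2/T_t\hat f]$, which obeys the inequalities in (10). Thus the construction (11) and the proof of (13) apply unchanged. ∎

*Proof of the upper bound in Theorem 4.2.* Take $k=2l-1$, so that $m+1=l$, and let $\hat\psi=\nabla\log(q_tT_t\hat f)$. The loss equals
$$
\frac1\delta E\,\frac{(Dg-T_tg\cdot D\hat f/T_t\hat f)^2}{T_tf}\lesssim\frac{\|T_sg\|_2^2}\delta.
$$
It is always $O(1)$. By Proposition 5.1 and Lemma A.1, its expectation is $\lesssim\delta^{-1}\rho_s^{2l}+o(1)\lesssim r_l(t)+o(1)$. ∎

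## B. Proofs: lower bound

The map $\gamma\mapsto g_\gamma$ is odd, and it is $K^{-1/2}$-Lipschitz into $L^2(\nu)$. Gaussian concentration therefore gives
$$
E_\gamma\exp\langle v,g_\gamma\rangle\le\exp\Big(\frac{\|v\|_2^2}{2K}\Big)\qquad\text{for all }v\in L^2(\nu). \tag{15}
$$

**Lemma B.1.** *If the constant $M$ is large enough, then $f_\gamma\in\mathcal F_\alpha$ with probability $1-o(1)$.*

*Proof.* Regard $G_\gamma$ as a multilinear polynomial on $[-2R,2R]^{d'}$. At any point, its mixed derivative in a nonempty set of variables is a centered Gaussian with variance at most $(2R)^{2j}j/d'$. There are at most $2^{d'}$ such derivatives, and each attains its largest absolute value at one of the $2^{d'}$ vertices. Hence all are bounded by $2\sqrt j\,(2R)^j$, except with probability at most $2\cdot4^{d'}e^{-2d'}=o(1)$.

The partial derivatives of $\zeta$ of orders $1,\dots,\alpha$ are at most a constant times $M^{-1/2}$. A partial derivative of $f_\gamma$ of order at most $\alpha$ involves at most $\alpha$ blocks. By the chain rule, it too is at most a constant times $M^{-1/2}$. The constant is independent of $M$ and $d$, so a large $M$ makes this at most $L$. ∎

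*Proof of Proposition 5.2.* Gaussian integration by parts gives
$$
E_\gamma[\gamma_S\sin G_\gamma]=K^{-1/2}\chi_S\,e^{-\sigma^2/2},\qquad\sigma^2=\frac1K\sum_{|S'|=j}\chi_{S'}^2.
$$
Here $\sigma^2$ is a U-statistic with a bounded kernel of mean one, so $\sigma^2\to1$ in $\nu$-probability. The $\chi_S$ are centered and uniformly bounded. It follows that, uniformly in $S$,
$$
\big\|\sqrt K\,E_\gamma[\gamma_Sg_\gamma]-e^{-1/2}\chi_S\big\|_2\to0.
$$
Let $\Lambda$ be $T_t$ or $\nabla T_t$. Both have norm $O(1)$, so Bessel's inequality in $\gamma$ yields
$$
E_\gamma\|\Lambda g_\gamma\|_2^2\ge\sum_S\|\Lambda E_\gamma[\gamma_Sg_\gamma]\|_2^2=\frac{e^{-1}}K\sum_S\|\Lambda\chi_S\|_2^2+o(1).
$$

By independence of the blocks, $\|T_t\chi_S\|_2^2=\|T_t\zeta\|_2^{2j}\ge\rho_t^{2j}/2$. Poincaré constants tensorize and are subadditive under convolution, so that of $q_t$ is at most $4/\pi^2+t\le1+t$. Hence
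$$
\|\nabla T_t\chi_S\|_2^2=j\,\|T_t\zeta\|_2^{2j-2}\|\nabla T_t\zeta\|_2^2\ge\frac{j\rho_t^{2j}}{2(1+t)}.
$$
Both claims follow. ∎

*Proof of Theorem 3.1 and of the lower bound in Theorem 4.1.* Let $j\ge k$, so that $n^2\ll K$. Let $\bar P$ be the law of the sample when the density is the random $f_\gamma$. For an independent copy $\gamma'$ of $\gamma$, (15) and $\|g_{\gamma'}\|_2\le1$ give
$$
1+\chi^2(\bar P\,\|\,\nu^{\otimes n})=E\big(1+\epsilon^2\langle g_\gamma,g_{\gamma'}\rangle\big)^n\le e^{n^2/(2K)}\to1.
$$
So the total variation distance between $\bar P$ and $\nu^{\otimes n}$ tends to zero.

Let $\Theta$ be $\mathcal I_t$ or $-h(p_t)$. By (7) or (14),
$$
\Theta(f_\gamma)-\Theta(1)=\epsilon\langle\ell,g_\gamma\rangle+J_\gamma,
$$
where $\operatorname{Var}_\nu(\ell)=O(d)$ and $0\le J_\gamma\le H$ for some $H=O(1)$. Since $g_\gamma$ is centered, (15) implies $E_\gamma\langle\ell,g_\gamma\rangle^2=O(d/K)=o(1)$.

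Suppose $\widehat\Theta$ has maximum risk $\mathcal R$ over $\mathcal F_\alpha$. Let $V$ be $\widehat\Theta-\Theta(1)$ clipped to $[0,H]$. Then $E_{f=1}V\le\mathcal R$. By Lemma B.1, also $E_\gamma E_{f_\gamma}|V-J_\gamma|\le\mathcal R+o(1)$. The means of $V$ under $\bar P$ and $\nu^{\otimes n}$ differ by $o(1)$. Therefore
$$
2\mathcal R\ge E_\gamma J_\gamma-o(1).
$$

For entropy, $J_\gamma\ge\epsilon^2\|T_tg_\gamma\|_2^2/(2b)$. Take $j=k$ and apply Proposition 5.2.

For Fisher information, $J_\gamma\ge\epsilon^2\|\nabla T_tg_\gamma\|_2^2/b$. Take $j=k+\lfloor1/t\rfloor$. For every $k\ge2$ we have $j\ge(k+1/t)/2$, and (3) gives $\rho_t^{2\lfloor1/t\rfloor}\ge e^{-3}$. Proposition 5.2 thus gives
$$
\liminf_{d\to\infty}E_\gamma J_\gamma\gtrsim\frac{j\rho_t^{2j}}{1+t}\gtrsim r_k(t), \tag{16}
$$
as required. ∎

*Proof of the lower bound in Theorem 4.2.* Take $j=l+\lfloor1/t\rfloor$, so that $n\ll K$. Put $\hat v=\hat\psi-\nabla\log q_t$ and $u=T_tf_\gamma$. By Lemma A.1, $|\nabla T_tf|/T_tf$ is $O(1)$ uniformly on $\mathcal F$. After projecting $\hat v$ onto a ball, we may therefore assume that $|\hat v|$ and the loss are $O(1)$.

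With $J_\gamma$ as for Fisher information, the loss is
$$
\int u\,|\hat v-\nabla u/u|^2q_t\ge J_\gamma-2\int(\hat v\cdot\nabla u)\,q_t=J_\gamma-2\epsilon\langle W,g_\gamma\rangle.
$$
Here $W=(\nabla T_t)^*\hat v$ depends only on the data, and $\|W\|_2=O(1)$.

The likelihood ratio of the sample with respect to $\nu^{\otimes n}$ is at most $b^n$. By (15), for all $\lambda>0$,
$$
E\exp(\lambda\langle W,g_\gamma\rangle)\le b^n\exp\big(O(\lambda^2/K)\big).
$$
Jensen's inequality with $\lambda=\sqrt{nK}$ gives $E\langle W,g_\gamma\rangle\le O(\sqrt{n/K})=o(1)$. Conclude by Lemma B.1 and by (16) with $l$ in place of $k$. ∎

## C. Technical tools: upper bound

This appendix proves Proposition 5.1. Fix a free ultrafilter on the positive integers. Limits in $d$ are taken along it. A bound on the limit along every such ultrafilter is a bound on the ordinary upper limit.

Consider sequences $F_d=F_d(\omega_1,\dots,\omega_d)$ that are bounded in $L^p$ for every finite $p$. Any finitely many of them have a joint limit law. By Kolmogorov's extension theorem, all the limits can be realized on one probability space. We use the same letter for a sequence and its limit. Passing to the limit commutes with expectations and with continuous functions of polynomial growth. Measurability is understood up to null sets.

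### C.1. Polynomial sequences

A *system* is a finite orthonormal family $(e_\beta)$ of bounded, centered functions of $\omega_1$, not depending on $d$. A *form of degree $j\ge1$* is a sequence
$$
P_d=\sum A_d\big((i_1,\beta_1),\dots,(i_j,\beta_j)\big)\prod_{l=1}^je_{\beta_l}(\omega_{i_l}).
$$
The tensor $A_d$ is required to be symmetric, to vanish when two of the $i_l$ coincide, and to have Euclidean norm $\|A_d\|$ bounded in $d$. Thus $\|P_d\|_2^2=j!\,\|A_d\|^2$.

A *polynomial sequence* of degree at most $J$ is a bounded sequence of constants plus finitely many forms of degree at most $J$.

A *flattening* of $A_d$ is a matrix obtained by dividing its $j$ slots into two nonempty groups. Call a form *primitive* if the operator norms of all its flattenings tend to zero. Every form of degree one is primitive.

Expand the joint cumulant of forms $P_1,\dots,P_N$ by multilinearity and the Leonov–Shiryaev formula for cumulants of products. The result is a linear combination, with $O(1)$ terms and $O(1)$ coefficients, of sums
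$$
\sum_{i\in[d]^\pi}\ \prod_{l=1}^NA_l(i_{\pi_l}). \tag{17}
$$
Here the labels $\beta$ are frozen, $\pi$ is a partition of the slots of all the tensors, and $\pi_l$ is the set of blocks meeting $A_l$. By independence, all slots in a block carry the same coordinate. Only partitions connecting all $N$ tensors occur. Since the $e_\beta$ are centered and the tensors vanish on diagonals, each block meets at least two tensors, each in exactly one slot.

Whenever each index appears in at least two factors, Cauchy–Schwarz, applied one index at a time, bounds a sum like (17) by $\prod_l\|A_l\|$. Consequently all $L^p$ norms, $2\le p<\infty$, are equivalent on forms of a given degree in a given system, uniformly in $d$. It follows that products of polynomial sequences are polynomial sequences, in a larger system.

**Lemma C.1.** *The limits of primitive forms of degree at least two are jointly Gaussian, and are independent of the limits of forms of degree one.*

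*Proof.* We show that (17) tends to zero when $N\ge3$, all the forms are primitive, and their largest degree is $j\ge2$.

Let $A_1$ have degree $j$, and let $A_2$ share a block with it. Write $\pi_1=U\sqcup V\sqcup W$, where:

- $V$ consists of the blocks meeting only $A_1$ and $A_2$;
- $U$ consists of the other blocks meeting both;
- $W$ consists of the remaining blocks of $\pi_1$.

Summing $A_1A_2$ over $i_V$ gives a tensor $A'$ with
$$
\|A'\|\le\max_{i_U}\|A_1(i_U,\cdot,\cdot)\|_{\rm op}\,\|A_2\|,
$$
where the matrix has rows $i_V$ and columns $i_W$.

This matrix is a submatrix of a flattening. If $U\ne\emptyset$, distribute the slots of $U$ so that both sides are nonempty, which is possible since $j\ge2$. If $U=\emptyset$, then $V\ne\emptyset$. In that case also $W\ne\emptyset$, since otherwise the maximality of $j$ would force $\pi_1=\pi_2=V$, contrary to connectedness.

Thus $\|A'\|\to0$. Each remaining index appears in at least two of $A',A_3,\dots,A_N$, so (17) tends to zero.

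Forms of different degrees are uncorrelated. The limit therefore has the cumulants of the asserted law. Forms of degree one are sub-Gaussian by Hoeffding's inequality, so that law is determined by its moments. ∎

**Lemma C.2.** *Let $2\le p<\infty$. The limit of a polynomial sequence of degree at most $J$ lies in the $L^p$-closed span of the products of primitive forms whose degrees sum to at most $J$. If the sequence depends only on $X$, or only on $Y_s$, then the primitive forms may be taken to do so as well.*

*Proof.* We use induction on $J$. The case $J\le1$ is trivial, with the empty product equal to $1$. It suffices to treat forms of degree $J\ge2$ in a fixed system. For the last assertion, take a system of functions of $X_1$, or of $Y_{s,1}$.

The limits of these forms make up a Hilbert space $\mathcal H$, since it is an ultraproduct of Euclidean spaces. The $L^2$ and $L^p$ norms are equivalent on $\mathcal H$.

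Let $P_1,P_2$ be forms in the same system whose degrees sum to $J$. The degree-$J$ part of $P_1P_2$ lies in $\mathcal H$, and it differs from $P_1P_2$ by a polynomial sequence of lower degree. By induction and Hölder's inequality, this part has the required approximation. The same then holds on the closed span $\mathcal H'$ of all such parts.

Now let $Z\in\mathcal H$, with tensor $A$, be orthogonal to $\mathcal H'$. For all $P_1,P_2$ as above, with tensors $A_1,A_2$,
$$
0=E[ZP_1P_2]=J!\,\lim\langle A,A_1\otimes A_2\rangle.
$$
Choose $A_1,A_2$ to be the top singular vectors of a flattening of $A$, or zero if $A=0$. They lie in its column and row spaces, so they are symmetric and vanish on diagonals. Hence $Z$ is primitive, and the induction is complete. ∎

**Lemma C.3.** *Let $g=(g_d)$ be functions of $X$ with $|g_d|\le b$, and let $\Lambda\in\{T_s,T_t,D\}$. For every $J\ge1$ and $\eta>0$, there is a polynomial sequence $P$ of degree less than $J$ with*
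$$
\|\Lambda g-P\|_2\le b\rho_s^J+\eta.
$$
*When $\Lambda=T_s$, $P$ depends only on $Y_s$. The same holds for $T_s^*$ applied to bounded functions of $Y_s$, with $P$ depending only on $X$.*

*Proof.* In one dimension $T_s$ is compact. For $\eta'>0$, there is therefore a finite-dimensional space $V$ of bounded centered functions such that $T_s$ has norm at most $\eta'$ on the centered functions orthogonal to $V$.

Let $g'$ be the projection of $g$ onto $\bigoplus_{|S|<J}V^{\otimes S}$. Treating each Hoeffding component separately gives
$$
\|\Lambda(g-g')\|_2\le\|T_s(g-g')\|_2\le b\max(\rho_s^J,J\eta').
$$
For $v\in V$, the functions $T_sv$, $T_tv$ and $\xi_1(T_tv)'$ are bounded and centered. So $P=\Lambda g'$ is a polynomial sequence of degree less than $J$. Take $\eta'$ small. The proof for $T_s^*$ is identical. ∎

### C.2. Smoothing and reflection

Let $\mathcal B$ be the $\sigma$-field generated by the primitive forms of degree at most $m$, and let $E_{\mathcal B}$ denote conditional expectation given $\mathcal B$. Let $\mathcal G$ be the closed span of the primitive forms of degree greater than $m$. Since $m\ge1$ and different degrees are uncorrelated, Lemma C.1 shows that $\mathcal G$ is a Gaussian Hilbert space independent of $\mathcal B$.

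By Lemmas C.2 and C.3, each limit $\Lambda g$ is measurable with respect to $\mathcal B\vee\sigma(\mathcal G)$. For any such variable $F$, let $F^\circ$ be obtained by changing the sign of all elements of $\mathcal G$ while fixing $\mathcal B$. This reflection is well defined and preserves joint laws, because $\mathcal G$ is centered Gaussian and independent of $\mathcal B$.

**Lemma C.4.** *For $g$ and $\Lambda$ as in Lemma C.3, and $2\le p<\infty$,*
$$
\|\Lambda g-(\Lambda g)^\circ\|_2\le2b\theta, \tag{18}
$$
$$
\|\Lambda g+(\Lambda g)^\circ-2E_{\mathcal B}\Lambda g\|_2\le4b\theta^2, \tag{19}
$$
$$
\|T_sg-E_{\mathcal B}T_sg\|_p\le4b\sqrt p\,\theta. \tag{20}
$$

*Proof.* By Lemma C.2, the map $F\mapsto F-F^\circ$ annihilates polynomial sequences of degree at most $m$. Lemma C.3 with $J=m+1$ gives (18).

A product of primitive forms of total degree less than $2m+2$ has at most one factor in $\mathcal G$. It is therefore annihilated by $F\mapsto F+F^\circ-2E_{\mathcal B}F$. Lemmas C.2 and C.3, with $J=2m+2$ in the latter, give (19).

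We turn to (20). Define $\mathcal B_X,\mathcal G_X$ using only primitive forms depending on $X$, and put $\mathcal A_X=\mathcal B_X\vee\sigma(\mathcal G_X)$. Define $\mathcal B_Y,\mathcal G_Y,\mathcal A_Y$ likewise from $Y_s$. Let $\bar g=E[g\mid\mathcal A_X]$. We first show that
$$
T_sg=E[\bar g\mid\mathcal A_Y]. \tag{21}
$$

Let $v$ be a bounded continuous function of finitely many primitive forms in $Y_s$. By Lemmas C.2 and C.3, $T_sg$ is $\mathcal A_Y$-measurable and $T_s^*v$ is $\mathcal A_X$-measurable. Hence
$$
E[v\,T_sg]=E[g\,T_s^*v]=E[\bar g\,T_s^*v]=E[\bar g\,v].
$$
The last equality holds because, for each $d$, $v-T_s^*v$ is orthogonal to all functions of $X$. Its limit is thus orthogonal to $L^2(\mathcal A_X)$. This proves (21).

Since $T_s$ has norm at most $\theta$ on Hoeffding degrees above $m$, the orthogonal projection $\Pi:\mathcal G_X\to\mathcal G_Y$ has norm at most $\theta$. Its second quantization is conditional expectation given $\mathcal G_Y$. Nelson's theorem states that the second quantization of an operator of norm at most $(p-1)^{-1/2}$ is a contraction from $L^2$ to $L^p$. For both facts, see Janson (1997, Chapters 4 and 5).

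Put $\lambda=\theta\sqrt{p-1}$, and let $F$ be $\sigma(\mathcal G_X)$-measurable with $|F|\le b$. We claim that
$$
\|E[F\mid\mathcal G_Y]-EF\|_p\le2b\lambda.
$$
This is trivial if $\lambda>1$. If $\lambda\le1$, factor $\Pi=(\Pi/\lambda)(\lambda I)$. The second quantization of $\lambda I$ contracts centered $L^2$ variables by $\lambda$, and Nelson's theorem applies to $\Pi/\lambda$.

Apply the claim to $\bar g$ conditionally on $\mathcal B$, which is independent of $\mathcal G$. This gives
$$
\big\|E[\bar g\mid\mathcal B\vee\sigma(\mathcal G_Y)]-E_{\mathcal B}\bar g\big\|_p\le2b\lambda.
$$
Now condition on $\mathcal A_Y$. By (21) and independence, we obtain $\|T_sg-E[\bar g\mid\mathcal B_Y]\|_p\le2b\lambda$. The subtracted variable is $\mathcal B$-measurable, so (20) follows. ∎

### C.3. Proof of Proposition 5.1

It suffices to treat an arbitrary sequence of pairs $f,\hat f$ satisfying (8). Put $g=f-\hat f$.

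Let $B$ be a polynomial sequence of degree at most $m$. Its system is finite and $r(d)\to\infty$, so its $L^2$ distance from the net $\mathcal N$ tends to zero. By (8), $E[\Lambda g\cos B]=0$ in the limit. Shifting $B$ by a constant gives the same identity for $\sin B$. Uniqueness of Fourier transforms then gives
$$
E_{\mathcal B}\Lambda g=0\qquad\text{for }\Lambda\in\{T_s,T_t,D\}.
$$
The first assertion now follows from (20).

Write $z=z(g)$. By Lemmas A.1 and C.4, in the limit,
$$
\|z\|_p\lesssim\theta,\qquad\|\hat z\|_p\lesssim1,\qquad\|\hat z-\hat z^\circ\|_2\lesssim\theta,\qquad\|z+z^\circ\|_2\lesssim\theta^2. \tag{22}
$$

For either choice of $\Upsilon$, all derivatives of order at most four are $\lesssim1+v^2$ on the strip $[a,b]\times\mathbb R$. This convex set contains $\hat z$, $\hat z+z$ and $\hat z^\circ$. Taylor's theorem and Hölder's inequality give
$$
\Big|\lim\Gamma-\tfrac16E\,\nabla^3\Upsilon(\hat z)[z^{\otimes3}]\Big|\lesssim E\big[(1+|\hat z|+|z|)^2|z|^4\big]\lesssim\theta^4.
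$$

It remains to bound the cubic term. Reflection preserves joint laws, so
$$
2E\,\nabla^3\Upsilon(\hat z)[z^{\otimes3}]=E\Big(\nabla^3\Upsilon(\hat z)[z^{\otimes3}]-\nabla^3\Upsilon(\hat z^\circ)[(-z^\circ)^{\otimes3}]\Big).
$$
Put $U=1+|\hat z|+|\hat z^\circ|$ and $V=|z|+|z^\circ|$. By the mean value theorem, the integrand on the right has absolute value
$$
\lesssim U^2V^3|\hat z-\hat z^\circ|+U^2V^2|z+z^\circ|.
$$
By (22) with $p=10$, we have $\|U^2V^3\|_2\lesssim\theta^3$ and $\|U^2V^2\|_2\lesssim\theta^2$. Cauchy–Schwarz and the last two bounds in (22) show that each term has expectation $\lesssim\theta^4$. This completes the proof. ∎
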